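# Bias-reduced Amoroso kernel density estimators with complex smoothing parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The additive bias reduction of the Amoroso kernel density estimator extrapolates from two smoothing parameters to zero. Its asymptotic mean integrated squared error (AMISE) is known to be smallest in the limit where the two coincide. We ask whether one can gain by passing through this limit to a complex conjugate pair, and we answer the question for every number $p\ge2$ of smoothing parameters. The estimators remain real valued.

For densities with $2p$ continuous, suitably decaying derivatives, the configuration of the parameters affects the optimal AMISE only through a factor $\Lambda$, which is proportional to the required sample size. A further condition at the origin is imposed when $p\ge3$ and the Amoroso exponent is $\gamma\ne1$. When $|\gamma|>1$, some configurations are used with a modification near the origin.

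The coincident limit is the unique minimizer of $\Lambda$ among real configurations, but it is never optimal among complex ones. Every configuration satisfies $\Lambda>2\{(p-1/4)/\pi\}^{1/2}$, and the zeros of a sum of two Fibonacci polynomials achieve $\Lambda\le2(p/\pi)^{1/2}$. For $p=2$, they reduce the constant $27/16$ to $(2\sqrt2+\sqrt3)/3$. The best factor, relative to that of the coincident limit, always exceeds $2^{-1/2}$ and tends to $2^{-1/2}$ as $p\to\infty$.

Keywords: nonparametric density estimation; asymmetric kernel; Amoroso kernel; bias reduction; complex extrapolation; Routh algorithm

MSC: 62G07; 62G20

## 1. Introduction

A kernel density estimator with a symmetric kernel (Rosenblatt (1956)) places mass on the negative half-line even when the data are nonnegative. This leads to a boundary bias. One remedy, developed by Chen (2000) with gamma kernels, is to let the kernel be a density on $[0,\infty)$ whose shape depends on the point of estimation. Such estimators have a mean integrated squared error (MISE) of order $n^{-4/5}$, where $n$ is the sample size. Faster rates are obtained by combining estimators with different smoothing parameters. The present paper is concerned with how these parameters should be placed.

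### 1.1. Amoroso kernel density estimation

Given constants $\gamma\ne0$ and $c\ge1$, and a smoothing parameter $b>0$, the Amoroso kernel density estimator of Igarashi and Kakizawa (2017a) can be written as

$$
\widehat f_b(x)=\frac1n\sum_{i=1}^nK_{x,b}(X_i),\qquad K_{x,b}(s)=\frac{|\gamma|\,\eta^{\alpha}s^{\alpha\gamma-1}e^{-\eta s^\gamma}}{\Gamma(\alpha)},\qquad x\ge0, \tag{1}
$$

where, with $\rho=x/b+c$,

$$
\alpha=\begin{cases}\rho/\gamma,&\gamma>0,\\(\rho+1)/|\gamma|,&\gamma<0,\end{cases}\qquad
\log\eta=\gamma\{\log\Gamma(\alpha+1/\gamma)-\log\Gamma(\alpha)-\log(x+bc)\}. \tag{2}
$$

The case $\gamma=c=1$ is Chen's gamma kernel density estimator.

### 1.2. Bias reduction as extrapolation

The Schucany–Sommers (1977) type estimator, denoted by SS$_a$, is $(\widehat f_b-a\widehat f_{b/a})/(1-a)$, where $a\in(0,1)$. It extrapolates $\widehat f_b$ linearly to $b=0$. Igarashi and Kakizawa (2017b) studied its limit $\widehat f_b-b\,\partial\widehat f_b/\partial b$ as $a\to1$, denoted by SS$_1$. The optimal asymptotic MISE (AMISE) of SS$_a$ is proportional to $\{\lambda(a)a^{-1/4}\}^{8/9}$, where

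$$
\lambda(a)=\frac1{(1-a)^2}\Big\{1+a^{5/2}-2a\Big(\frac{2a}{a+1}\Big)^{1/2}\Big\}.
$$

They found that SS$_1$ is best, with $\lambda(1)=27/16$. The same factor occurs for the Gaussian-based kernels of Wand and Schucany (1990).

Igarashi and Kakizawa (2020) developed corrections of every order $p$ for asymmetric kernels. For symmetric kernels, Sakhanenko (2017) discussed the choice of $a$, and Ascoli (2018) studied extrapolation of high order. All these works use real smoothing parameters.

The value $a=1$ looks like the end of the parameter range, but it need not be. Up to a rescaling of $b$, the estimator is invariant under $a\mapsto1/a$, so it depends on $a$ only through $a^{1/2}+a^{-1/2}\in[2,\infty)$. Values in $(0,2)$ correspond to complex conjugate smoothing parameters, for which the extrapolated value is still real. We ask what these values achieve, and how much can be gained from them at any order.

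### 1.3. Overview of the paper

We extrapolate from $p$ smoothing parameters $bt_1,\ldots,bt_p$ in the right half-plane, normalized by $t_1\cdots t_p=1$. Our results are as follows.

(i). Under the conditions of Theorem 1, the leading bias does not depend on $t=(t_1,\ldots,t_p)$, and the leading variance is proportional to a factor $\Lambda(t)$.

(ii). For every $p$, the limiting choice $\mathbf 1=(1,\ldots,1)$ is the unique minimizer of $\Lambda$ among real vectors (Theorem 2).

(iii). For every $p\ge2$, an explicit complex vector $t^*$ is strictly better than $\mathbf 1$. It minimizes $\Lambda$ up to a factor of $\{1-1/(4p)\}^{-1/2}$, and $\Lambda(t^*)/\Lambda(\mathbf 1)\to2^{-1/2}$ as $p\to\infty$ (Theorem 3 and Corollary 4).

Several ingredients come from other fields. Complex steps have been used in numerical differentiation (Lyness and Moler (1967)) and in splitting methods for parabolic equations (Castella et al. (2009)). Result (ii) is an application of a known ordering of sums of exponential variables (Bock et al. (1987) and Bon and Păltănea (1999)).

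The polynomials defining $t^*$ are familiar in control engineering, as the standard forms that minimize the *unweighted* integrated squared error of a step response. See Graham and Lathrop (1953) for standard forms, and Åström (1970; Chapter 5) for the evaluation of such integrals by Routh's algorithm. Our problem has a singular weight. We treat it through two inequalities for exponentially weighted integrals (Lemmas A.3 and A.4), which we have not found in the literature.

Section 2 defines the estimators, and Section 3 states the results. Section 4 gives numerical values. The proofs are collected in the Appendix.

**Notation** The order $p\ge2$ is fixed when $n\to\infty$. We write $MISE[\widehat f]=\int_0^\infty E[\{\widehat f(x)-f(x)\}^2]dx$ and $V(x)=f(x)/(2\sqrt{\pi x})$. The letter $C$ denotes constants that do not depend on $n$, $b$, or $x$.

## 2. Amoroso kernel density estimation with complex smoothing parameters

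Throughout, we assume the following.

A1. $X_1,\ldots,X_n$ are independent, with a common density $f$ on $[0,\infty)$.

A2. $b=b_n>0$ satisfies $b\to0$ and $nb^{1/2}\to\infty$.

### 2.1. New bias-reduced estimators

If $b$ is replaced by a complex number with positive real part, then $\alpha$, $\alpha+1/\gamma$, and $x+bc$ all have positive real parts. We take the holomorphic branches of $\log$ and $\log\Gamma$ that are real on $(0,\infty)$. Then (1) and (2) define a holomorphic function of $b$ on the right half-plane, with $\widehat f_{\bar b}(x)=\overline{\widehat f_b(x)}$.

Let $\mathcal T_p$ be the set of $t\in\mathbb C^p$ such that

$$
P_t(s)=\prod_{j=1}^p(s+t_j)\ \text{ has real coefficients},\qquad \operatorname{Re}t_j>0\ \text{ for all }j,\qquad P_t(0)=1.
$$

The last condition only fixes the scale of $b$. For a function $\varphi$ holomorphic on the right half-plane, consider the polynomial of degree less than $p$ that interpolates $\varphi$ at the nodes $t_1,\ldots,t_p$, counted with multiplicity. Let $L_t[\varphi(z)]$ be its value at $0$. Hermite's formula gives

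$$
L_t[\varphi(z)]=-\frac1{2\pi i}\oint_{\mathcal C}\frac{\varphi(z)}{zP_t(-z)}\,dz, \tag{3}
$$

where $\mathcal C$ is a contour in the right half-plane that surrounds the nodes. Also,

$$
L_t[1]=1,\qquad L_t[z^k]=0\quad(0<k<p),\qquad L_t[z^p]=(-1)^{p-1}. \tag{4}
$$

We define the real-valued estimator

$$
\widehat f^{(t)}_b(x)=L_t[\widehat f_{bz}(x)],\qquad x\ge0. \tag{5}
$$

The choice $t=\mathbf 1$ gives the limiting estimator $\sum_{k<p}\{(-b)^k/k!\}\,\partial^k\widehat f_b/\partial b^k$.

When $p=2$, there are two types of vectors. The vector $t=(a^{1/2},a^{-1/2})$ gives SS$_a$, with $b$ replaced by $ba^{1/2}$. The vector $t=(e^{i\theta},e^{-i\theta})$, where $0<\theta<\pi/2$, gives

$$
\widehat f^{(t)}_b(x)=\operatorname{Re}\widehat f_{be^{i\theta}}(x)-\cot\theta\,\operatorname{Im}\widehat f_{be^{i\theta}}(x). \tag{6}
$$

This needs one complex kernel evaluation per observation, and it tends to SS$_1$ as $\theta\to0$.

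### 2.2. The variance factor

Define

$$
S_t(u)=L_t[e^{-uz}],\qquad \Lambda(t)=\Big(\frac2\pi\Big)^{1/2}\int_0^\infty S_t^2(u)\,u^{-1/2}du. \tag{7}
$$

The function $S_t$ is real and decays exponentially. The interpolating polynomial of $z\mapsto1/(s+z)$ is $\{1-P_t(-z)/P_t(s)\}/(s+z)$. Hence

$$
\int_0^\infty e^{-su}S_t(u)\,du=\frac1s\Big\{1-\frac1{P_t(s)}\Big\},\qquad\operatorname{Re}s>0. \tag{8}
$$

The kernel $G_t(v)=L_t[(2\pi z)^{-1/2}e^{-v^2/(2z)}]$ has Fourier transform $S_t(\omega^2/2)$, so that

$$
\int_{-\infty}^\infty G_t^2(v)\,dv=\frac{\Lambda(t)}{2\sqrt\pi}. \tag{9}
$$

For distinct nodes, $L_t[\varphi]=\sum_jc_j\varphi(t_j)$ with $c_j=\prod_{k\ne j}t_k/(t_k-t_j)$, and therefore

$$
\Lambda(t)=\sqrt2\sum_{j,k}c_jc_k(t_j+t_k)^{-1/2}. \tag{10}
$$

In particular, $\Lambda(a^{1/2},a^{-1/2})=\lambda(a)a^{-1/4}$.

## 3. Main results: asymptotic properties

### 3.1. MISE of the extrapolated estimators

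We make two assumptions on the density.

A3. $f$ is $2p$ times continuously differentiable on $[0,\infty)$, with $f(x)\le C(1+x)^{-1}$ and $|f^{(j)}(x)|\le C(1+x)^{p-j-1}$ for $j=1,\ldots,2p$.

A4. If $\gamma\ne1$, then $f^{(j)}(0)=0$ for $2\le j<p$.

Assumption A4 is void when $p=2$ or $\gamma=1$. Put $j_0=p$ if $\gamma=1$, and $j_0=2$ otherwise. Let $m_{j,k}$ be the coefficient of $(b/x)^k$ in the expansion of $x^{-j}\int_0^\infty(s-x)^jK_{x,b}(s)ds$ as $b/x\to0$ (see Lemma A.1). Define

$$
B_p(x)=\sum_{j=j_0}^{2p}\frac{m_{j,p}}{j!}\,x^{j-p}f^{(j)}(x).
$$

This function does not depend on $t$. For $p=2$, it is the function $B^{[2]}_{c,\gamma}/\gamma^2$ of Igarashi and Kakizawa (2017b).

**Theorem 1** *Let $c\ge1$ if $\gamma>0$, and $c>p-1$ if $\gamma<0$. Suppose that Assumptions* A1–A4 *hold, and let $t\in\mathcal T_p$.*

(i). *Suppose that $|\arg t_j|<\theta_\gamma=\pi/\{2\max(1,|\gamma|)\}$ for all $j$, which is automatic when $|\gamma|\le1$. Then*

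$$
MISE[\widehat f^{(t)}_b]=AMISE[\widehat f^{(t)}_b]+o(b^{2p}+n^{-1}b^{-1/2}),
$$

*where*

$$
AMISE[\widehat f^{(t)}_b]=b^{2p}\int_0^\infty B_p^2(x)dx+n^{-1}b^{-1/2}\Lambda(t)|\gamma|^{1/2}\int_0^\infty V(x)dx.
$$

(ii). *Without the restriction on $\arg t_j$, the same expansion holds for the estimator that equals $\widehat f^{(\mathbf 1)}_b$ on $[0,Mb)$ and $\widehat f^{(t)}_b$ on $[Mb,\infty)$. Here $M$ is a sufficiently large constant depending only on $(t,c,\gamma)$.*

When $B_p\not\equiv0$, minimization over $b$ gives

$$
\min_{b>0}AMISE[\widehat f^{(t)}_b]=\frac{4p+1}{4p}\Big\{4p\int_0^\infty B_p^2\Big\}^{1/(4p+1)}\Big\{\frac{\Lambda(t)|\gamma|^{1/2}}n\int_0^\infty V\Big\}^{4p/(4p+1)}. \tag{11}
$$

Thus $\Lambda(t)/\Lambda(\mathbf 1)$ is the fraction of the sample that $\widehat f^{(t)}_b$ needs in order to match the optimal AMISE of the limiting estimator. This fraction does not depend on $f$, $c$, or $\gamma$.

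### 3.2. Real smoothing parameters

The optimality of $a=1$ extends to every order.

**Theorem 2** *If $t\in\mathcal T_p$ is real and $t\ne\mathbf 1$, then*

$$
\Lambda(t)>\Lambda(\mathbf 1)=\sum_{j,k=0}^{p-1}\frac{\Gamma(j+k+1/2)}{\sqrt\pi\,2^{j+k}j!\,k!}.
$$

### 3.3. Complex smoothing parameters

For the estimator (6), formula (10) with $c_1=\bar c_2=ie^{-i\theta}/(2\sin\theta)$ yields

$$
\Lambda(e^{i\theta},e^{-i\theta})=\frac{(\cos\theta)^{-1/2}-\cos(5\theta/2)}{2\sin^2\theta}=\frac{27}{16}-\frac{55}{256}\theta^2+O(\theta^4). \tag{12}
$$

So $a=1$ is a minimum along the real axis, but a local maximum along the unit circle. By Theorem 1 (i), the estimator (6) with a small $\theta$ improves on SS$_1$ for every $\gamma\neq0$, without any modification near the origin.

To treat general $p$, define

$$
P_0^*(s)=1,\qquad P_1^*(s)=s+1,\qquad P^*_{k+1}(s)=sP^*_k(s)+P^*_{k-1}(s). \tag{13}
$$

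Each $P_k^*$ is the sum of two consecutive Fibonacci polynomials. For example, $P_2^*=s^2+s+1$ and $P_3^*=s^3+s^2+2s+1$. Let $-t_1^*,\ldots,-t_p^*$ be the zeros of $P_p^*$.

**Theorem 3** *Let $p\ge2$.*

(i). *Every $t\in\mathcal T_p$ satisfies*

$$
\Lambda(t)\ge\underline\Lambda_p=\frac{2\,\Gamma(p+1/2)}{\sqrt\pi\,\Gamma(p)}>2\Big(\frac{p-1/4}{\pi}\Big)^{1/2}.
$$

(ii). *The vector $t^*$ belongs to $\mathcal T_p$, and $\Lambda(t^*)\le2(p/\pi)^{1/2}$.*

**Corollary 4** *For every $p\ge2$,*

$$
\frac1{\sqrt2}<\inf_{t\in\mathcal T_p}\frac{\Lambda(t)}{\Lambda(\mathbf 1)}\le\frac{\Lambda(t^*)}{\Lambda(\mathbf 1)}<1,\qquad\text{and}\qquad\lim_{p\to\infty}\frac{\Lambda(t^*)}{\Lambda(\mathbf 1)}=\frac1{\sqrt2}.
$$

*Consequently, under the assumptions of Theorem* 1 *with $B_p\not\equiv0$, the estimator based on $t^*$ (modified as in Theorem* 1 (ii) *if necessary) has a smaller optimal AMISE than every estimator* (5) *with $p$ real nodes.*

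**Remark 1** For $p=2$, we have $t^*=(e^{i\pi/3},e^{-i\pi/3})$, which corresponds to $a=e^{2\pi i/3}$. The estimator is

$$
\operatorname{Re}\widehat f_{be^{i\pi/3}}(x)-\frac1{\sqrt3}\operatorname{Im}\widehat f_{be^{i\pi/3}}(x),\qquad\text{with}\qquad\Lambda(t^*)=\frac{2\sqrt2+\sqrt3}3\approx1.520.
$$

Theorem 1 (i) covers it when $|\gamma|<3/2$. No vector in $\mathcal T_2$ has a factor below $\underline\Lambda_2=3/2$. Like SS$_1$, this estimator may be negative at some points. Taking its positive part does not increase the MISE.

**Remark 2** The leading bias constant of a higher-order kernel can be made arbitrarily small while the variance stays bounded (Mynbaev et al. (2014)). One may therefore suspect that an AMISE gain merely moves the error into the remainder. For the Gaussian counterpart of (5), a nonasymptotic bound rules this out.

By (8), $1-S_t$ is the convolution on $[0,\infty)$ of the functions $1,e^{-t_1u},\ldots,e^{-t_pu}$. Hence $|1-S_t(u)|\le u^p/p!$. Let $f$ be a density on $\mathbb R$ with $2p$ square integrable derivatives. By Plancherel's theorem and (9), the standard estimator with kernel $G_t$ and bandwidth $h$ satisfies

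$$
MISE\le\frac{h^{4p}}{(2^pp!)^2}\int\{f^{(2p)}\}^2+\frac{\Lambda(t)}{2\sqrt\pi\,nh}
$$

for all $n$, $h$, and $t\in\mathcal T_p$. The right-hand side is exactly its AMISE.

## 4. Numerical illustration

Table 1 evaluates the constants in Theorems 2 and 3. The last column is an interval containing both $\Lambda(t^*)/\Lambda(\mathbf 1)$ and the best possible ratio.

Table 1: Variance factors and relative sample sizes.

| $p$ | $\Lambda(\mathbf 1)$ | $\underline\Lambda_p$ | $2(p/\pi)^{1/2}$ | relative sample size |
|---|---|---|---|---|
| 2 | 1.6875 | 1.5000 | 1.5958 | [0.888, 0.946] |
| 3 | 2.2119 | 1.8750 | 1.9544 | [0.847, 0.884] |
| 4 | 2.6511 | 2.1875 | 2.2568 | [0.825, 0.852] |
| 5 | 3.0361 | 2.4609 | 2.5231 | [0.810, 0.832] |

For $p=2$, Remark 1 gives the ratio $0.901$ for $t^*$. Numerically, the minimum of (12) is about $1.516$, so $t^*$ is close to the minimizer but not equal to it.

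A fourth-order kernel $K$ on $\mathbb R$ is usually assessed by $(\int K^2)|\int v^4K|^{1/4}$. This quantity is $0.6265$ for $G_{\mathbf 1}$ and $0.5644$ for $G_{t^*}$. The latter value is below the value $0.5839$ of the optimal fourth-order kernel of Gasser et al. (1985). There is no contradiction, since their optimization restricts the number of sign changes.

## 5. Concluding remark

The limiting estimator is the best additive correction of each order only as long as the smoothing parameters are required to be real. Complex parameters give the same leading bias with a smaller variance, and we have determined the smallest variance factor up to a relative error of order $1/p$. In terms of the sample size, the saving is about 10% for $p=2$. It approaches, but never reaches, $1-2^{-1/2}\approx29\%$ as the order increases.

We have not found the exact minimizer of $\Lambda$, and we have not treated the multiplicative corrections. The results for the Amoroso kernel are asymptotic in $n$ for fixed $p$. Their finite sample behavior with a data-driven $b$ remains to be examined.

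## Appendix A: Proofs of the results in Section 3

### A1 Technical lemmas for the kernel

In this subsection, $b$ is complex with $\operatorname{Re}b>0$. Write $\alpha_0=\operatorname{Re}\alpha$ and $\eta_0=\operatorname{Re}\eta$. Suppose that $|\operatorname{Im}\log\eta|<\pi/2$. Then $\eta_0>0$ and

$$
|K_{x,b}|=W\,K^0_{x,b},\qquad W=\frac{|\eta^\alpha|\,\Gamma(\alpha_0)}{\eta_0^{\alpha_0}|\Gamma(\alpha)|}. \tag{A.1}
$$

Here $K^0_{x,b}$ is the density of $\xi=(Z/\eta_0)^{1/\gamma}$, where $Z$ is a standard gamma variable with shape $\alpha_0$. In terms of $y=\eta_0s^\gamma$,

$$
K^0_{x,b}(s)=|\gamma|\,\eta_0^{1/\gamma}y^{\alpha_0-1/\gamma}e^{-y}/\Gamma(\alpha_0). \tag{A.2}
$$

If also $\alpha_0+j/\gamma>0$, Euler's integral gives

$$
\int_0^\infty s^jK_{x,b}(s)ds=(x+bc)^j\,\frac{\Gamma(\alpha+j/\gamma)\Gamma^{j-1}(\alpha)}{\Gamma^j(\alpha+1/\gamma)}. \tag{A.3}
$$

This equals $1$ for $j=0$ and $x+bc$ for $j=1$. When $\gamma=1$, it equals $\prod_{k=0}^{j-1}\{x+(c+k)b\}$.

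**Lemma A.1** *Let $0<\theta_0<\pi/2$. There exists $M_0$ such that* (i)–(iii) *hold uniformly for $|\arg b|\le\theta_0$ and $x\ge M_0|b|$, where $\varepsilon=b/x$ and $Y=\xi/x$.*

(i). *$|\operatorname{Im}\log\eta|<\pi/2$, $W\le C$, and $\sup_s|K_{x,b}(s)|\le C(|b|x)^{-1/2}$.*

(ii). *$E[(1+Y^{-p-1})|Y-1|^k]\le C|\varepsilon|^{k/2}$ for $k=0,\ldots,2p+1$.*

(iii). *For $j=1,\ldots,2p$, there are real constants $m_{j,k}$, depending only on $(j,k,c,\gamma)$, such that*

$$
x^{-j}\int_0^\infty(s-x)^jK_{x,b}(s)ds=\sum_{k=1}^pm_{j,k}\varepsilon^k+O(|\varepsilon|^{p+1}).
$$

(iv). *Fix $x>0$, let $b\downarrow0$ be real, and put $h=(bx/|\gamma|)^{1/2}$. Then*

$$
hK_{x,bz}(x+hv)\to(2\pi z)^{-1/2}e^{-v^2/(2z)},
$$

*uniformly for bounded $v$ and for $z$ in compact subsets of the right half-plane.*

**Proof** We have $\alpha=1/(|\gamma|\varepsilon)+O(1)$ and $|\arg\alpha|\le\theta_0$. So $\alpha_0$, $|\alpha|$, and $1/|\varepsilon|$ are of the same order. Stirling's series is uniform in this sector, and it gives

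$$
\log\eta=\log\alpha-\gamma\log x+O(|\varepsilon|),\qquad\text{hence}\qquad\eta_0x^\gamma=\alpha_0+O(1). \tag{A.4}
$$

(i). The first assertion follows from (A.4) for large $M_0$. Moreover,

$$
|\eta^\alpha|=|\alpha^\alpha|x^{-\gamma\alpha_0}e^{O(1)},\qquad\eta_0^{\alpha_0}=\alpha_0^{\alpha_0}x^{-\gamma\alpha_0}e^{O(1)}.
$$

Applying Stirling's formula to $\Gamma(\alpha)$ and $\Gamma(\alpha_0)$, we get $W=(|\alpha|/\alpha_0)^{1/2}e^{O(1)}=O(1)$. The maximum of (A.2) is attained at $y=\alpha_0-1/\gamma$. It is $O(\eta_0^{1/\gamma}\alpha_0^{1/2-1/\gamma})=O(\alpha_0^{1/2}/x)$, as required.

(ii). By (A.4), $Y=(Z/\alpha_0)^{1/\gamma}\{1+O(|\varepsilon|)\}$ with a nonrandom second factor. Thus any fixed positive or negative moment of $Y$ is bounded when $M_0$ is large.

Let $\psi$ be the digamma function. The mean of $\log Y$ is $O(|\varepsilon|)$. For $r\ge2$, its $r$th cumulant is $\gamma^{-r}\psi^{(r-1)}(\alpha_0)=O(|\varepsilon|^{r-1})$. So the $r$th cumulant is $O(|\varepsilon|^{r/2})$ for all $r\ge1$, which gives $E[(\log Y)^{2k}]=O(|\varepsilon|^k)$. Now use $|Y-1|\le|\log Y|\max(1,Y)$ and the Cauchy–Schwarz inequality.

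(iii). Apply Stirling's series to (A.3). The powers of $\alpha$ cancel, so $x^{-j}\int s^jK_{x,b}$ has an asymptotic expansion in integer powers of $\varepsilon$, with real coefficients and constant term $1$. The binomial formula gives the result.

(iv). Write

$$
K_{x,bz}(s)=\frac{|\gamma|}s\,\frac{\alpha^\alpha e^{-\alpha}}{\Gamma(\alpha)}\exp\{\alpha(1+w-e^w)\},\qquad w=\log\eta+\gamma\log s-\log\alpha.
$$

At $s=x+hv$, (A.4) gives $w=\gamma hv/x+O(b)$, while $\alpha=x/(|\gamma|bz)+O(1)$. The exponent therefore tends to $-v^2/(2z)$. The factor in front of the exponential, multiplied by $h$, tends to $(2\pi z)^{-1/2}$. □

**Lemma A.2** *Let $c$ be as in Theorem* 1*, and let $0<\theta_0<\theta_\gamma$ and $M_1>0$. Uniformly for $|\arg b|\le\theta_0$ and $0\le x\le M_1|b|$, we have $|\operatorname{Im}\log\eta|<\pi/2$,*

$$
\sup_s|K_{x,b}(s)|\le C|b|^{-1},\qquad\int_0^\infty s^j|K_{x,b}(s)|ds\le C|b|^j\quad(j=0,\ldots,p).
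$$

**Proof** By conjugation, we may assume that $\theta=\arg b\ge0$. Put $g=|\gamma|$ and $\zeta=\rho/g$. Then $\arg\zeta=-\phi$ for some $\phi\in[0,\theta]$, and $\arg(x+bc)=\arg(b\rho)=\theta-\phi$. For either sign of $\gamma$, (2) reads

$$
\log\eta=g\int_0^{1/g}\psi(\zeta+v)dv-\gamma\log(x+bc).
$$

The function $-\operatorname{Im}\psi(\zeta+v)=\sum_{k\ge0}|\operatorname{Im}\zeta|/|\zeta+v+k|^2$ is nonnegative and nonincreasing in $v\ge0$. Its integral over $[0,1]$ is $\phi$, because $\int_0^1\psi(\zeta+v)dv=\log\zeta$. Hence its average over $[0,1/g]$ is at most $\max(1,g)\phi$. It follows that

$$
|\operatorname{Im}\log\eta|\le\max(1,g)\phi+g(\theta-\phi)\le\max(1,g)\theta_0<\pi/2.
$$

Since $K_{x,b}(s)=|b|^{-1}K_{x/|b|,\,b/|b|}(s/|b|)$, it suffices to prove the two bounds when $|b|=1$. Then $(x,b)$ ranges over a compact set, on which $\alpha_0$, $\eta_0$, and $W$ are continuous and positive. Since $\operatorname{Re}\rho\ge c$, the conditions on $c$ give $\alpha_0-1/\gamma\ge0$ and $\alpha_0+p/\gamma>0$. The bounds now follow from (A.1), (A.2), and $E[\xi^j]=\eta_0^{-j/\gamma}\Gamma(\alpha_0+j/\gamma)/\Gamma(\alpha_0)$. □

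### A2 Proof of Theorem 1

From now on, $b\in(0,1]$ is real. For part (i), take the contour $\mathcal C$ in (3) inside a sector $|\arg z|\le\theta_0$ with $\theta_0<\theta_\gamma$. Put $M=M_0\max_{\mathcal C}|z|$ and $H_x(s)=L_t[K_{x,bz}(s)]$, so that

$$
\widehat f^{(t)}_b(x)=\frac1n\sum_{i=1}^nH_x(X_i),\qquad|H_x(s)|\le C\oint_{\mathcal C}|K_{x,bz}(s)|\,|dz|.
$$

Lemma A.1 applies on $\mathcal C$ when $x\ge Mb$, and Lemma A.2 applies when $x<Mb$. By Fubini's theorem, $L_t$ commutes with the integrations in $s$ below.

*Bias for $x<Mb$.* Let $q$ be the Taylor polynomial of $f$ at $0$ of degree $p-1$. Since $f^{(p)}$ is bounded, $|f(s)-q(s)|\le Cs^p$. By A4, $q$ is linear unless $\gamma=1$. In either case, (A.3) shows that $\int K_{x,bz}\,q$ is a polynomial in $z$ of degree less than $p$, with constant term $q(x)$. Hence $\int H_xq=q(x)$ by (4). Lemma A.2 then shows that the bias is $O(b^p)$, uniformly in $x<Mb$. This region contributes $O(b^{2p+1})$ to the integrated squared bias.

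*Bias for $x\ge Mb$.* Assumptions A3 and A4 imply that

$$
|x^{j-p}f^{(j)}(x)|\le C(1+x)^{-1},\qquad x>0,\quad j_0\le j\le2p. \tag{A.5}
$$

Expand $f(s)=\sum_{j=0}^{2p}f^{(j)}(x)(s-x)^j/j!+R(x,s)$. By (A.3) and (4), $\int H_x=1$ and $\int(s-x)^jH_x(s)ds=0$ for $1\le j<j_0$. For the remaining $j$, use Lemma A.1 (iii), (4), and (A.5). This gives

$$
b^{-p}Bias[\widehat f^{(t)}_b(x)]=(-1)^{p-1}B_p(x)+O\Big(\frac{b/x}{1+x}\Big)+b^{-p}\int_0^\infty R(x,s)H_x(s)ds. \tag{A.6}
$$

For $z\in\mathcal C$, we have $\int|R|\,|K_{x,bz}|\le Cx^{2p}E[|Y-1|^{2p}\Delta]$. Here $\Delta$ is the supremum of $|f^{(2p)}(v)-f^{(2p)}(x)|$ over $v$ between $x$ and $xY$. By A3,

$$
\Delta\le C(1+x)^{-p-1}(1+Y^{-p-1}).
$$

Lemma A.1 (ii) thus bounds the last term of (A.6) by $C(1+x)^{-1}$.

For fixed $x$ and any $\delta>0$, the continuity and boundedness of $f^{(2p)}$ give $\Delta\le\delta+C_{\delta,x}|Y-1|$. By Lemma A.1 (ii) again, the last term of (A.6) tends to zero for each fixed $x>0$.

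All terms of (A.6) are bounded by $C(1+x)^{-1}$ on $x\ge Mb$. Dominated convergence, together with the estimate for $x<Mb$, yields

$$
\int_0^\infty\{Bias[\widehat f^{(t)}_b(x)]\}^2dx=b^{2p}\Big\{\int_0^\infty B_p^2(x)dx+o(1)\Big\}.
$$

*Variance.* For all $x>0$, Lemmas A.1 and A.2 give

$$
\sup_s|H_x(s)|\le C(bx)^{-1/2},\qquad\int_0^\infty|H_x(s)|f(s)ds\le C(1+x)^{-1}. \tag{A.7}
$$

For the second bound, we used $f(xY)\le C(1+x)^{-1}(1+Y^{-1})$ when $x\ge Mb$, and the boundedness of $f$ when $x<Mb$.

Fix $x>0$ and let $h=(bx/|\gamma|)^{1/2}$. Then

$$
h\int_0^\infty H_x^2(s)f(s)ds=\int_{-x/h}^\infty\{hH_x(x+hv)\}^2f(x+hv)dv.
$$

By (A.7), Lemma A.1 (ii) with $k=2$, and Chebyshev's inequality, the range $|v|>A$ contributes at most $CA^{-2}$. On $|v|\le A$, Lemma A.1 (iv) shows that the integrand converges uniformly to $G_t^2(v)f(x)$. Letting $A\to\infty$ and using (9), we obtain

$$
b^{1/2}\int_0^\infty H_x^2(s)f(s)ds\to\Lambda(t)|\gamma|^{1/2}V(x).
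$$

By (A.7), the left-hand side is at most $Cx^{-1/2}(1+x)^{-1}$, so we may integrate this limit over $x$. Also by (A.7), $\int_0^\infty(\int H_xf)^2dx=O(1)$. Hence the integrated variance is

$$
n^{-1}b^{-1/2}\Big\{\Lambda(t)|\gamma|^{1/2}\int_0^\infty V(x)dx+o(1)\Big\},
$$

which proves (i).

For (ii), the argument on $x\ge Mb$ used only Lemma A.1, which allows any $\theta_0<\pi/2$. On $x<Mb$, apply the argument above to the vector $\mathbf 1$, with a small circle around $1$ as the contour. The pointwise limits are unchanged, because each fixed $x>0$ eventually satisfies $x\ge Mb$. □

### A3 Proof of Theorem 2

Let $E_1,\ldots,E_p$ be independent standard exponential variables. For real $t$, we have $1/P_t(s)=\prod_jt_j/(s+t_j)$. Thus (8) shows that

$$
S_t(u)=\Pr\Big[\sum_{j=1}^pE_j/t_j>u\Big].
$$

We recall why $S_t\ge S_{\mathbf 1}$. With $\tau_j=\log t_j$,

$$
1-S_t(u)=\int_{\mathbb R^p}\chi_{\{\sum_je^{y_j-\tau_j}\le u\}}\prod_{j=1}^p\exp(y_j-e^{y_j})\,dy,
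$$

where $\chi$ denotes the indicator function. The integrand is log-concave in $(\tau,y)$. Marginals of log-concave functions are log-concave (Prékopa (1973)), so the right-hand side is log-concave in $\tau\in\mathbb R^p$. It is also symmetric in $\tau$. Since $\sum_j\tau_j=0$, averaging over permutations shows that it is at most its value at $\tau=0$. Hence $S_t\ge S_{\mathbf 1}>0$.

If $t\ne\mathbf 1$, then $\int_0^\infty S_t=\sum_j1/t_j>p=\int_0^\infty S_{\mathbf 1}$. Therefore $\Lambda(t)>\Lambda(\mathbf 1)$. The formula for $\Lambda(\mathbf 1)$ follows from (7) and $S_{\mathbf 1}(u)=e^{-u}\sum_{k<p}u^k/k!$. □

### A4 Proofs of Theorem 3 and Corollary 4

For $\sigma>0$, put $J_t(\sigma)=\int_0^\infty S_t^2(u)e^{-2\sigma u}du$.

**Lemma A.3** *For all $t\in\mathcal T_p$ and $\sigma>0$, we have $2\sigma J_t(\sigma)\ge1-(1+\sigma)^{-p}$.*

**Proof** Let $Q(s)=P_t(s+\sigma)$ and $q=Q(0)>0$. The polynomial $Q$ is real and monic, and all its zeros lie in the open left half-plane. Write $Q=R_0+R_1$, where $R_0$ collects the terms of degrees $p,p-2,\ldots$. Routh's criterion (Gantmacher (1959; Chapter XV)) states that the Euclidean algorithm takes the form

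$$
R_{k-1}=\kappa_ksR_k+R_{k+1}\quad(k=1,\ldots,p),
$$

with all $\kappa_k>0$, $R_p$ constant, and $R_{p+1}=0$. Define

$$
Q_{-1}=Q_0=1,\qquad Q_k=\kappa_ksQ_{k-1}+Q_{k-2}.
$$

By induction, $Q=Q_kR_k+Q_{k-1}R_{k+1}$ and $Q_k(0)=1$. Taking $k=p$ and comparing the leading coefficients, we get

$$
Q=qQ_p,\qquad\kappa_1\cdots\kappa_p=1/q. \tag{A.8}
$$

A second induction gives

$$
Q_k(s)Q_{k-1}(-s)+Q_k(-s)Q_{k-1}(s)=2. \tag{A.9}
$$

In particular, $\operatorname{Re}\{Q_{p-1}(i\omega)/Q_p(i\omega)\}=|Q_p(i\omega)|^{-2}$ for real $\omega$. Therefore $|1-1/Q(i\omega)|^2=\operatorname{Re}\Phi(i\omega)$, where

$$
\Phi(s)=1-\frac2{qQ_p(s)}+\frac{Q_{p-1}(s)}{q^2Q_p(s)}
$$

is bounded and holomorphic on the closed right half-plane. By (8), Plancherel's theorem, and the Poisson formula,

$$
2\sigma J_t(\sigma)=\frac\sigma\pi\int_{-\infty}^\infty\frac{|1-1/Q(i\omega)|^2}{\sigma^2+\omega^2}d\omega=\Phi(\sigma).
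$$

Put $e_k=Q_k(-\sigma)$. Since $Q(-\sigma)=P_t(0)=1$, we have $e_p=1/q$. Then (A.9), with $k=p$ and $s=\sigma$, yields

$$
1-2\sigma J_t(\sigma)=\frac{2-e_pQ_{p-1}(\sigma)}{qQ_p(\sigma)}=e_{p-1}e_p.
$$

If $e_{p-1}\le0$, the lemma follows at once. Otherwise, the recurrence $e_{k-2}=e_k+\sigma\kappa_ke_{k-1}$ shows that all the $e_k$ are positive. With $x_k=\kappa_ke_{k-1}/e_k>0$, this recurrence can be written as

$$
e_{k-2}e_{k-1}=e_{k-1}e_k(1+\sigma x_k).
$$

Since $e_{-1}e_0=1$, we obtain

$$
1-2\sigma J_t(\sigma)=\prod_{k=1}^p(1+\sigma x_k)^{-1}.
$$

By (A.8), $x_1\cdots x_p=\kappa_1\cdots\kappa_p/e_p=1$. The convexity of $y\mapsto\log(1+\sigma e^y)$ then gives $\prod_k(1+\sigma x_k)\ge(1+\sigma)^p$. □

**Lemma A.4** *We have $t^*\in\mathcal T_p$, and $2\sigma J_{t^*}(\sigma)\le1-e^{-p\sigma}$ for all $\sigma>0$.*

**Proof** The polynomial $P_p^*$ is real and monic, with $P^*_p(0)=1$. Let $s$ be one of its zeros. Put $y_k=P^*_{p-k}(s)$ for $0\le k\le p$, and $y_{p+1}=1$. Then $y_0=0$, $y_p=1$, and $sy_k=y_{k-1}-y_{k+1}$ for $1\le k\le p$. Multiplying by $\bar y_k$, summing, and taking real parts gives $(\operatorname{Re}s)\sum_{k=1}^p|y_k|^2=-1$. Hence $t^*\in\mathcal T_p$.

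Consider the linear system

$$
v_k'(u)=v_{k-1}(u)-v_{k+1}(u),\qquad v_k(0)=1\qquad(k=1,\ldots,p),
$$

with the conventions $v_0=0$ and $v_{p+1}=v_p$. For large $s$, the Laplace transforms $w_k$ of $1-v_k$ satisfy

$$
sw_k=w_{k-1}-w_{k+1},\qquad w_0=1/s,\qquad w_{p+1}=w_p.
$$

By (13), $w_{p-k}=P_k^*(s)w_p$, so $w_p=1/\{sP^*_p(s)\}$. Comparison with (8) shows that $v_p=S_{t^*}$.

Define the weights $r_0=r_1=1$ and $r_{k+1}=2\sigma r_k+r_{k-1}$. The differences $\delta_k=r_{k+1}-r_k$ obey the same recurrence, with $\delta_0=0$ and $\delta_1=2\sigma$. Thus $\delta_k\ge0$. Also, $\delta_k+\delta_{k-1}=2\sigma r_k$. The function $\mathcal E=\sum_{k=1}^pr_kv_k^2$ therefore satisfies

$$
\begin{aligned}
\mathcal E'&=2\sum_{k=1}^{p-1}\delta_kv_kv_{k+1}-2r_pv_p^2\\
&\le\sum_{k=1}^{p-1}\delta_k(v_k^2+v_{k+1}^2)-2r_pv_p^2=2\sigma\mathcal E-(r_p+r_{p+1})v_p^2.
\end{aligned}
$$

Multiply by $e^{-2\sigma u}$, integrate, and use $\mathcal E\ge0$. This gives

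$$
(r_p+r_{p+1})J_{t^*}(\sigma)\le\mathcal E(0)=\sum_{k=1}^pr_k=\frac{r_p+r_{p+1}-2}{2\sigma}.
$$

That is, $2\sigma J_{t^*}(\sigma)\le1-1/d_p$, where $d_k=(r_k+r_{k+1})/2$. We have $d_0=1$, $d_1=1+\sigma$, and $d_{k+1}=2\sigma d_k+d_{k-1}$. Since $2\sigma+e^{-\sigma}\le e^\sigma$, induction gives $d_k\le e^{k\sigma}$, which completes the proof. □

**Proof of Theorem 3** Substituting $u^{-1/2}=(2/\pi)^{1/2}\int_0^\infty\sigma^{-1/2}e^{-2\sigma u}d\sigma$ in (7), we have

$$
\Lambda(t)=\frac1\pi\int_0^\infty\sigma^{-3/2}\{2\sigma J_t(\sigma)\}\,d\sigma.
$$

Recall that $\int_0^\infty\sigma^{-3/2}(1-e^{-y\sigma})d\sigma=2\sqrt{\pi y}$ for $y>0$. With $y=p$, Lemma A.4 gives (ii).

Let $Z_p$ be a standard gamma variable with shape $p$, so that $(1+\sigma)^{-p}=E[e^{-\sigma Z_p}]$. Lemma A.3 gives

$$
\Lambda(t)\ge\frac2{\sqrt\pi}E[Z_p^{1/2}]=\underline\Lambda_p.
$$

Finally, the sequence $\Gamma^2(p+1/2)/\{\Gamma^2(p)(p-1/4)\}$ tends to $1$. It is strictly decreasing, since the ratio of consecutive terms is

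$$
\frac{(p+1/2)^2(p-1/4)}{p^2(p+3/4)}=1-\frac1{16p^2(p+3/4)}.
$$

Hence all its terms exceed $1$, which completes the proof of (i). □

**Proof of Corollary 4** Let $Z_p'$ be an independent copy of $Z_p$. Since $S_{\mathbf 1}^2(u)=\Pr[\min(Z_p,Z_p')>u]$, we have

$$
\Lambda(\mathbf 1)=2\Big(\frac2\pi\Big)^{1/2}E[\min(Z_p,Z_p')^{1/2}]<2\Big(\frac2\pi\Big)^{1/2}E[Z_p^{1/2}]=\sqrt2\,\underline\Lambda_p.
$$

Together with Theorem 3 (i), this proves the lower bound $2^{-1/2}$.

Next, put $\mu_p=E[\min(Z_p/p,Z_p'/p)^{1/2}]$. By Theorem 3 (ii),

$$
\frac{\Lambda(t^*)}{\Lambda(\mathbf 1)}\le\frac1{\sqrt2\,\mu_p}.
$$

The variable $Z_p/p$ is the mean of $p$ independent exponential variables, and a mean of $p+1$ variables is the average of its leave-one-out means. Since $\min(x,y)^{1/2}$ is concave, Jensen's inequality gives $\mu_{p+1}\ge\mu_p$. Also,

$$
\sqrt2\,\mu_2=\frac{27}{32}\Big(\frac\pi2\Big)^{1/2}>1.
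$$

Hence $\Lambda(t^*)<\Lambda(\mathbf 1)$ for all $p\ge2$.

As $Z_p/p\to1$ in $L^1$, we have $\mu_p\to1$. Combined with the lower bound, this gives the limit $2^{-1/2}$. The last assertion follows from (11) and Theorem 2. □
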